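\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\heps}{\hat{\varepsilon}}
\newcommand{\hnu}{\hat{\nu}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\RMS}{\mathrm{RMS}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\stmt}[2]{\par\vspace{2ex}\noindent{\bf #1} {\it #2}\par\vspace{1ex}}
\newcommand{\pf}{\noindent{\bf Proof}. }

\title{One Generalized Resubstitution Estimator for All\\ Equivariant Classification Rules under Unknown Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

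\begin{document}
\maketitle

\begin{abstract}
We construct a single generalized empirical measure whose resubstitution estimator is consistent for every orthogonally equivariant classification rule, when sample size and dimension grow proportionally. Such rules include nearest neighbors, kernel machines, and fully connected networks of any size trained by stochastic gradient descent. The estimator does not know the rule and never retrains it, and the rule need not be stable or have finite VC dimension. The features are centered Gaussian with an unknown, well-conditioned covariance matrix. The labels may follow any noise-stable law if the covariance spectrum satisfies a thickness condition, and any noise-stable multi-index law otherwise. Consistency holds outside a vanishing fraction of sample sizes, which does not depend on the rule. The main step is a concentration theorem for the posterior distribution of a randomly rotated problem, valid for every well-conditioned covariance matrix and every labeling. We also show that no estimator based on the sample and the trained classifier can succeed if equivariance, label regularity, or the spectral condition is dropped.
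\end{abstract}

\section{Introduction}

When labeled data are scarce, the error rate of a classifier has to be estimated from the sample that trained it \cite{DGL,BD}. Cross-validation and the bootstrap do so by running the training procedure many more times. Resubstitution avoids that cost, but reports an error of zero for every classifier that interpolates its data.

Ghane and Braga-Neto \cite{GB} proposed a common framework for estimators that correct resubstitution without retraining, among them the bolstered \cite{BDb}, posterior-probability \cite{LP94}, and Bayesian \cite{DD} estimators. Let $\nu$ be the feature-label distribution and $\psi_n$ a classifier trained on a sample $S_n$. The true error and its {\em generalized resubstitution} estimate are
\begin{equation}
\eps_n=\nu(A_n),\qquad \heps_n=\hnu_n(A_n),\qquad A_n=\{(x,y):\psi_n(x)\ne y\},
\end{equation}
where the {\em generalized empirical measure} $\hnu_n$ is a probability measure computed from $S_n$. Their consistency theorem asks that the rule have finite VC dimension and that $\hnu_n$ approach the standard empirical measure. It therefore applies only where plain resubstitution is already consistent. Their motivation and experiments concern the other case, that of small samples, nearest neighbors, and neural networks. Can one measure give the right answer for very different rules, all of which overfit?

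Existing results mostly suggest that it cannot. Gastpar et al.\ \cite{G1} show that, without assumptions, no function of the sample and the classifier estimates the error in overparameterized problems. Talwar \cite{Tal} proves a related impossibility for evaluation on reused data. Even a known rule may admit no estimator, and the general sufficient conditions rely on stability, low complexity, or low mutual information \cite{G2,Fel}. For sample size proportional to dimension, consistent estimators have been derived one family of rules at a time, including discriminant analysis \cite{ZD}, convex regularized fits \cite{RM,Bel}, and gradient descent for least squares \cite{PWT}. Each uses the internal structure of the rule.

In this paper we show that a symmetry of the rule can replace all knowledge of its structure. For Gaussian features in $\R^d$, with unknown covariance matrix and an unknown nonparametric labeling, we construct one measure $\hnu_n$ such that, for every $\alpha>0$,
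\begin{equation}
\frac1d\sum_{n\le \alpha d}\ \sup_{\Psi}\ \E(\heps_n-\eps_n)^2\ \to\ 0\qquad\text{as } d\to\infty .
\label{main}
\end{equation}
The supremum is over {\em all} rules that commute with orthogonal changes of coordinates. The precise hypotheses are in Theorem 2. At these sample sizes neither the covariance matrix nor the labeling can in general be estimated consistently, so \eqref{main} does not come from $\hnu_n$ being close to $\nu$.

Equivariance has mainly been used to prove lower bounds for learning \cite{Ng,AB,WKJA}. From that work, in particular \cite{WKJA}, we take the device of rotating the problem at random and passing to the Bayes predictor. The same device is used in covariance estimation \cite{YXWB}, and competing with an oracle that knows the distribution up to a symmetry is the viewpoint of \cite{OS}. The closest precursor under unknown covariance is the work of Ledoit and P\'ech\'e \cite{LP}, which gives the limits of certain quadratic statistics of the sample eigenvectors. We use it as an input.

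Our contribution has three parts. Theorem 1 shows that, after a random rotation, the probability of an arbitrary data-dependent event concentrates given the sample. This takes the place of the VC theorem in \cite{GB}. Theorem 2 shows that the resulting predictive measure can be learned. Theorem 3 shows that the hypotheses on the rule, the labels, and the spectrum cannot simply be removed.

\section{Definition and Properties}

This section gives a consistency criterion that involves no complexity measure. The published results we use are stated in the Appendix. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $[A,B]=AB-BA$. We write $D$, $I$, $H$ for relative entropy, mutual information, and Shannon entropy.

We consider a sequence of problems $\nu=(\Sigma,\eta)$ indexed by $d\to\infty$, in which
\begin{equation}
X\sim N(0,\Sigma),\qquad \kappa^{-1}I_d\preceq\Sigma\preceq\kappa I_d,\qquad \Pr(Y=y\mid X=x)=\eta_y(x),
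\label{model}
\end{equation}
for $y=0,\dots,c-1$. The numbers $\kappa$ and $c$ are fixed. The sample $S_n$ consists of i.i.d.\ pairs $Z_i=(X_i,Y_i)$. Nonnegative numbers $a_n=a_{n,d}$ are called {\em negligible} if $d^{-1}\sum_{n\le\alpha d}\min(1,a_n)\to0$ for every $\alpha$. Equivalently, $a_n\to0$ uniformly over all but $o(d)$ of the sample sizes $n\le\alpha d$.

A matrix $O\in O(d)$ acts on samples and distributions through the features. A rule $\psi_n=\Psi(S_n,\xi)$, with independent internal randomness $\xi$, is {\em equivariant} if for each $O$ there is a measure-preserving map $\xi\mapsto\xi_O$ such that
\[
\Psi(OS_n,\xi_O)(Ox)=\Psi(S_n,\xi)(x).
\]
Examples are discriminant analysis, linear and radial-basis support vector machines, and Euclidean nearest neighbors. So is any network with a fully connected first layer, initialized with i.i.d.\ centered Gaussian weights and trained by stochastic gradient descent; here $\xi_O$ rotates the initial weights. A generalized empirical measure is equivariant if replacing $S_n$ by $OS_n$ replaces $\hnu_n$ by its image under $O$.

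If the rule and the measure are both equivariant, rotating $\nu$ does not change the law of $(\heps_n,\eps_n)$. We may therefore draw $U$ from the Haar measure on $O(d)$ and sample the data from the image $\nu^U$ of $\nu$ under $U$. We do so throughout this section. Put $\Sigma_U=U\Sigma U^T$, and define the {\em reference measure}
\[
\nu_n^*=\E[\nu^U\mid S_n].
\]
It is not an estimator, since it depends on $\nu$ up to rotation. Writing $\nu^U(h)$ for the integral of $h$, let
\[
v_n=\sup_h\ \E\,\Var\big(\nu^U(h)\mid S_n\big),
\]
where $h$ ranges over $[0,1]$-valued functions of $(x,y)$ that may depend measurably on $S_n$.

\stmt{Theorem 1}{For every sequence of problems \eqref{model}, with arbitrary $\eta$, the numbers $v_n$ are negligible. Consequently, \eqref{main} holds for every equivariant generalized empirical measure such that $\E\,\TV(\hnu_n,\nu_n^*)$ is negligible.}

The second statement follows from the first. Given $(S_n,\xi)$, the error $\eps_n$ has mean $\nu_n^*(A_n)$, so
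\[
\E(\heps_n-\eps_n)^2\le v_n+\E\,\TV(\hnu_n,\nu_n^*)^2 .
\]

The usual way to prove posterior concentration at most sample sizes is the pinning argument \cite{Mon,RT}, which telescopes the mutual information between two fresh observations. It handles the labels. For the features it gives only a bound of order one, because each $X_i$ can carry order $d$ nats about $U$. We show instead that the prediction for one fresh point has a small gradient with respect to another, and then apply a weak Poincar\'e inequality. This takes four lemmas.

By passing to subsequences, we may assume that the empirical spectral distribution of $\Sigma$ converges. Set
\[
P=\Sigma_U^{-1},\qquad W_n=\frac1d\sum_{i\le n}X_iX_i^T,\qquad M_n=\E[P\mid S_n],\qquad \Delta_n=M_{n+1}-M_n .
\]
Since $M_n$ is a martingale,
\begin{equation}
\sum_n\E\|\Delta_n\|^2\le\kappa^2d .
\label{budget}
\end{equation}

\subsection{The Posterior Mean of the Precision Matrix}

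\stmt{Lemma 1}{If $n/d\to t\in(0,\infty)\setminus\{1\}$, there is a continuous nonincreasing $\varphi:\R\to[0,\kappa]$ such that $\E\|M_n-\varphi(W_n)\|^2=o(d)$.}

\pf For a symmetric matrix $W$, let $\mu_W(dU)\propto\exp(-\frac d2\tr(WP))\,dU$, and let $m(W)$ be the mean of $P$ under $\mu_W$. The posterior of $U$ given the features alone is $\mu_{W_n}$. Since $m(OWO^T)=Om(W)O^T$, the matrix $m(W)$ acts as a scalar on each eigenspace of $W$. Since $-m$ is the gradient of a convex function, $\langle m(W)-m(W'),W-W'\rangle\le0$. Taking for $W'$ the matrix $W$ with two eigenvalues exchanged shows that these scalars are a nonincreasing function of the eigenvalue.

Take $\rho$ and $\varphi$ from Fact A, and fix a smooth compactly supported $\chi$ and $\tau>0$. The statistic $\tr(P\chi(W_n))$ is an $O(1)$-Lipschitz function of the underlying standard Gaussian variables. Indeed, $\|P\|\le\kappa\sqrt d$, and $\chi(W_n)$ is a block of the Lipschitz function $u\mapsto\chi(u^2)$ applied to the symmetric dilation of the data matrix divided by $\sqrt d$. By Gaussian concentration, the event
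\[
\Big|d^{-1}\tr(P\chi(W_n))-\int\chi\varphi\,d\rho\Big|>\tau
\]
has probability at most $e^{-2c_1d^2}$ for large $d$, where $c_1>0$. With probability tending to one, its $\mu_{W_n}$-measure is thus at most $e^{-c_1d^2}$.

Call a symmetric matrix $F$ {\em admissible} if $\|F\|_\op\le d^{-1/2}$ and $F$ acts as a scalar on $\ker W_n$. For such $F$ we have $d\mu_{W_n+F}/d\mu_{W_n}\le e^{\kappa d^{3/2}}$, so the same event has vanishing $\mu_{W_n+F}$-measure. Also $\|\chi(W_n+F)-\chi(W_n)\|_\op\to0$. Hence, in probability and uniformly over admissible $F$, the spectral distribution of $W_n+F$ tends to $\rho$, and the same distribution weighted by the eigenvalues of $m(W_n+F)$ tends to $\varphi\,d\rho$.

The weights are bounded and monotone, and $\rho$ has no atom in $(0,\infty)$. The possible atom at $0$ is isolated and comes from a single eigenspace. Helly's selection theorem therefore upgrades the weak convergence of the weights to convergence in mean square, and shows that $\varphi$ is nonincreasing on the support of $\rho$. Extend $\varphi$ linearly across the gaps of the support and by constants outside it. We obtain
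\begin{equation}
\sup_{F\text{ admissible}}d^{-1}\|m(W_n+F)-\varphi(W_n)\|^2\to0\quad\text{in probability.}
\label{robust}
\end{equation}

It remains to account for the labels. Let $D_n$ be the relative entropy of the posterior given $S_n$ with respect to $\mu_{W_n}$. Then $\E D_n=I(U;Y_1,\dots,Y_n\mid X_1,\dots,X_n)\le n\log c$. Put $A=M_n-\varphi(W_n)$ and $u=\sqrt d/(2\kappa)$. The matrix $F=-2uA/d$ is admissible, because $M_n$ commutes with every orthogonal map that fixes $X_1,\dots,X_n$. By the Donsker--Varadhan inequality and convexity of the log-moment generating function,
\[
u\langle A,M_n\rangle\le D_n+\log\int e^{u\langle A,P\rangle}d\mu_{W_n}\le D_n+u\langle A,m(W_n+F)\rangle .
\]
Thus $\|A\|^2\le D_n/u+\langle A,m(W_n+F)-\varphi(W_n)\rangle$. The right side has expectation $o(d)$, by \eqref{robust} and bounded convergence. $\Box$

\subsection{The Effect of One More Observation}

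Let $R_j$ be the projection onto the range of $W_j$. For $\gamma>0$, define linear maps $\cB_j$ and $\cM_j$ on matrices as follows. In an eigenbasis of $W_j$, they multiply the entry with row eigenvalue $w$ and column eigenvalue $w'$ by
\[
\frac{\gamma^2}{\gamma^2+(w-w')^2}\qquad\text{and}\qquad\frac{w-w'}{\gamma^2+(w-w')^2},
\]
respectively. Then every matrix $A$ satisfies
\begin{equation}
A=\cB_j(A)+\cM_j([W_j,A]).
\label{split}
\end{equation}
The next lemma says that the nearly diagonal part of $\Delta_j$ vanishes. Its proof works at a single scale, in the spirit of the commutator argument for energy conservation in \cite{CET}.

\stmt{Lemma 2}{If $\gamma=\gamma_d\to0$, then $a_j=\E\|\cB_j(\Delta_j)R_j\|^2$ is negligible.}

\pf Pass to a subsequence along which
\[
\frac1d\sum_j\E\|\Delta_j\|^2\,\delta_{j/d}\to\mu,\qquad \frac1d\sum_j\min(1,a_j)\,\delta_{j/d}\to\lambda
\]
vaguely on $[0,\infty)$. The measure $\mu$ is finite by \eqref{budget}, and $\lambda$ is dominated by Lebesgue measure. For almost every $t\notin\{0,1\}$ we have $\mu([t-\epsilon,t])=O(\epsilon)$. It suffices to prove $\lambda([t-\epsilon,t])=o(\epsilon)$ at each such $t$, since then $\lambda=0$.

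Fix $K\ge1$ and a small $\epsilon$, and put $s=K\epsilon$, $n=\lfloor(t-\epsilon)d\rfloor$, and $n'=\lfloor td\rfloor$. Constants $C$ may depend on $t$ but not on $K$, $\epsilon$, or $d$. Let $V$ be the matrix with columns $X_{n+1},\dots,X_{n'}$. For $i\ge1$, let $\Pi_i$ and $\Pi_i'$ be the spectral projections of $W_n$ and $W_{n'}$ on $((i-1)s,is]$.

\medskip\noindent{\em Step 1: a typical event.} Except with probability exponentially small in $d$, the nonzero eigenvalues of all $W_j$ with $n\le j\le n'$ lie in a fixed interval $[2c_0,C_0/2]\subset(0,\infty)$, and
\begin{equation}
\mathrm{rank}\,\Pi_i,\ \ \mathrm{rank}\,\Pi'_i,\ \ \|\Pi_iV\|_\op^2,\ \ \|\Pi'_iV\|_\op^2\ \le\ Csd\qquad\text{for all }i.
\label{good}
\end{equation}
The first assertion is the standard bound on extreme singular values. The rank bound for $\Pi_i'$ follows from Fact A and concentration, and that for $\Pi_i$ by interlacing. The bound on $\Pi_iV$ holds because, given $U$, the matrix $V$ is Gaussian and independent of $W_n$. For $\Pi_i'V$, the left singular vectors of the $n'\times d$ data matrix are Haar distributed given $W_{n'}$. A submatrix with $O(sd)$ rows and columns of a Haar matrix in $O(n')$ has squared operator norm $O(s)$. The exceptional event contributes exponentially small terms below, which we omit.

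\medskip\noindent{\em Step 2: a filter that is frozen over the window.} For $a\in[c_0,C_0]$ let $G_j=(W_j-a-\ii s)^{-1}$, and define
\[
\cP_j(A)=\frac s\pi\int_{c_0}^{C_0}G_jAG_j^*\,da .
\]
Note that $\frac s\pi\int G_jG_j^*\,da\preceq I_d$. In an eigenbasis of $W_j$, the map $\cP_j$ multiplies entries by
\[
p(w,w')=\frac s\pi\int_{c_0}^{C_0}\frac{da}{(w-a-\ii s)(w'-a+\ii s)} .
\]
This function is $C/s$-Lipschitz. It satisfies $|p(w,w)-1|\le Cs$ on $[2c_0,C_0/2]$, and
\begin{equation}
|p|\le1,\qquad |p(w,w')|\le C(1+|w-w'|/s)^{-7/8},\qquad |p(0,0)|\le Cs .
\label{pdecay}
\end{equation}

Fix $j\in[n,n')$ and put $T=\cB_j^2(\Delta_j)R_j$. Then $a_j=\E\langle T,\Delta_j\rangle$ and $\|T\|\le\|\Delta_j\|$. Comparing entries gives $\|\cP_jT-T\|\le C(s+\gamma/s)\|\Delta_j\|$.

We next replace $\cP_j$ by $\cP_n$. If $V_j$ has columns $X_{n+1},\dots,X_j$, then $G_n-G_j=G_nV_jV_j^TG_j/d$. Summing \eqref{good} over the spectral blocks, and using $\|V\|_\op^2\le Cd$ on the kernel of $W_n$, gives $\|G_nV_j\|_\op^2\le Cd/s$. The matrix $G_jT$ is a symmetric function of $Z_1,\dots,Z_j$. By exchangeability,
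\[
\E\|V_j^TG_jT\|^2=\frac{(j-n)d}{j}\,\E\|W_j^{1/2}G_jT\|^2\le C\epsilon d\ \E\|G_jT\|^2 .
\]
Hence $\frac s\pi\int\E\|(G_n-G_j)T\|^2da\le CK^{-1}\E\|T\|^2$, and the same holds for $T^T$. Write
\[
G_nTG_n^*-G_jTG_j^*=(G_n-G_j)TG_n^*+G_jT(G_n-G_j)^* .
\]
Pair this with a matrix of unit norm and apply the Cauchy--Schwarz inequality in $a$. The result is $\E\|\cP_nT-\cP_jT\|^2\le CK^{-1}\E\|T\|^2$. Since $\|\cP_n^2T-T\|\le2\|\cP_nT-T\|$, we conclude that
\begin{equation}
a_j\le\big(\E\|\Delta_j\|^2\ \E\|\cP_n^{*2}\Delta_j\|^2\big)^{1/2}+C\big(K^{-1/2}+s+\gamma/s\big)\,\E\|\Delta_j\|^2 ,
\label{aj}
\end{equation}
where $\cP_n^*$ is the adjoint of $\cP_n$.

\medskip\noindent{\em Step 3: summing over the window.} The map $\cP_n^*$ is determined by $S_n$, so it preserves the orthogonality of later martingale increments. Let $\varphi$ be the function of Lemma 1 at $t$, and let $\Phi=\varphi(W_{n'})-\varphi(W_n)$. Since $M_n=\E[M_{n'}\mid S_n]$,
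\begin{equation}
\sum_{j=n}^{n'-1}\E\|\cP_n^{*2}\Delta_j\|^2\le\E\|\cP_n^{*2}(M_{n'}-\varphi(W_n))\|^2\le2\,\E\|\cP_n^{*2}\Phi\|^2+o(d).
\label{window}
\end{equation}

To bound the right side, observe that $\Pi_i\Pi_l'W_{n'}-W_n\Pi_i\Pi_l'=\Pi_iVV^T\Pi_l'/d$ has operator norm at most $Cs$. The two spectral intervals involved are $(|i-l|-1)s$ apart. Solving this Sylvester equation yields $\|\Pi_i\Pi_l'\|_\op\le C/(1+|i-l|)$.

Let $o_{il}$ be the oscillation of $\varphi$ over the convex hull of intervals $i$ and $l$, and put $e_i=\sum_l o_{il}(1+|i-l|)^{-2}$. Subtract the constant $\varphi(is)$ from both terms of $\Phi$, and expand the first term in the projections $\Pi_l'$. The kernel of $W_{n'}$ lies in that of $W_n$ and plays no role. We get
\[
\|\Pi_i\Phi\Pi_{i'}\|_\op\le C\sum_l\frac{o_{il}}{(1+|i-l|)(1+|i'-l|)}\le C(1+|i-i'|)\,e_i .
\]
Each of these blocks has rank at most $Csd$. Entries involving the kernel of $W_n$ have $|p|^4\le Cs^3$. By \eqref{pdecay},
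\begin{equation}
\|\cP_n^{*2}\Phi\|^2\le Cs^3d+Csd\sum_{i,i'}(1+|i-i'|)^{-7/2+2}e_i^2\le Csd\Big(s^2+\sum_ie_i^2\Big).
\label{phi}
\end{equation}
Let $\omega$ be the modulus of continuity of $\varphi$. Monotonicity gives $\sum_io_{i,i+l}\le\kappa(1+|l|)$, and each term is at most $\omega((1+|l|)s)$. By Minkowski's inequality and dominated convergence,
\[
\Big(\sum_ie_i^2\Big)^{1/2}\le\sqrt\kappa\sum_{l\in\mathbb Z}(1+|l|)^{-3/2}\,\omega\big((1+|l|)s\big)^{1/2}\to0\qquad\text{as }s\to0 .
\]

Now sum \eqref{aj} over the window, using the Cauchy--Schwarz inequality, \eqref{window}, and \eqref{phi}. Letting $d\to\infty$ and then $\epsilon\to0$ gives $\limsup\lambda([t-\epsilon,t])/\epsilon\le CK^{-1/2}$. As $K$ is arbitrary, the lemma follows. $\Box$

\stmt{Lemma 3}{For any unit vectors $u_j$ determined by $S_j$, the numbers $\E|u_j^T\Delta_jX_j|$ are negligible.}

\pf Since $\Sigma_U$ commutes with $P$, the process $[W_j,P]$ is a martingale given $U$. Hence $\Theta_j=[W_j,M_j]=\E[[W_j,P]\mid S_j]$ is a martingale. Fix $\alpha$. Lemma 1 at $N'=\lfloor(\alpha+2)d\rfloor$ gives
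\[
\sum_{j<N'}\E\|\Theta_{j+1}-\Theta_j\|^2=\E\|\Theta_{N'}\|^2=o(d).
\]
Choose $\gamma\to0$ so slowly that this sum is $o(\gamma^2d)$ and $\gamma\sqrt d\to\infty$. Put $x=X_{j+1}$ and $b=M_{j+1}x$. By \eqref{split},
\begin{equation}
\Delta_j=T_j-d^{-1}\cM_j(xb^T-bx^T),\qquad T_j=\cB_j(\Delta_j)+\cM_j(\Theta_{j+1}-\Theta_j).
\label{three}
\end{equation}
The map $\cM_j$ has norm at most $1/\gamma$, so $\E\|T_jR_j\|^2$ is negligible on $j\le\alpha d$ by Lemma 2. By exchangeability, $\E\|T_jX_j\|^2=(d/j)\,\E\|T_jW_j^{1/2}\|^2$. This is negligible as well, because $\|W_j\|_\op$ is bounded except with exponentially small probability.

For the remaining term in \eqref{three}, use the representation
\[
\cM_j(A)=\frac1{2\ii}\int_\R\mathrm{sign}(r)\,e^{-\gamma|r|}\,e^{\ii rW_j}Ae^{-\ii rW_j}\,dr .
\]
We have $\E[xx^T\mid S_j]\preceq\kappa I_d$. Since $b=\E[Px\mid S_{j+1}]$, also $\E[bb^T\mid S_j]\preceq\E[Pxx^TP\mid S_j]=M_j\preceq\kappa I_d$. The Cauchy--Schwarz inequality, conditionally on $S_j$, now gives
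\[
d^{-1}\,\E\big|u_j^T\cM_j(xb^T-bx^T)X_j\big|\le\frac{2\kappa\,\E\|X_j\|}{\gamma d}\to0 .\qquad\Box
\]

\subsection{A Weak Poincar\'e Inequality}

A mixture of Gaussians can have well-separated components, and then a small gradient does not imply a small variance. We show that this does not happen for the law of a fresh feature vector given $S_n$.

\stmt{Lemma 4}{Let $g_n:\R^d\to[0,1]$ be smooth functions determined by $S_n$. If $\E\|\nabla g_n(X_{n+1})\|$ is negligible, then so is $\E\,\Var(g_n(X_{n+1})\mid S_n)$.}

\pf Here $C$ depends only on $\kappa$. Put $\sigma^2=1/(2\kappa)$. Given $U$, draw $X^0\sim N(0,\Sigma_U-\sigma^2I_d)$ independently of the data, and let $G$ be an independent standard Gaussian vector. Given $S_n$, both $X_{n+1}$ and $X^0+\sigma G$ have the same density $p$. Define
\[
\Gamma=\E[\Sigma_U\mid S_n],\qquad A=\E[\Sigma_U\mid S_n,X_{n+1}]-\Gamma,\qquad A^0=\E[\Sigma_U\mid S_n,X^0]-\Gamma,
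\]
and $s_n=\E\|A\|^2$, $s_n^0=\E\|A^0\|^2$, $k_n=I(X^0;X_{n+1}\mid S_n)$. As in \eqref{budget}, $\sum_ns_n\le Cd$. By the chain rule, $\sum_nk_n\le I(X^0;U)\le Cd$. We claim that
\begin{equation}
\sum_n s_n^0\le Cd .
\label{s0}
\end{equation}

Gaussian integration by parts shows that, given $S_n$, the matrices $\Gamma+A$ and $\Gamma-\sigma^2I_d+A^0$ are Stein kernels of $X_{n+1}$ and $X^0$. As in \cite{NPS}, for $X=X^0+\sigma G$ and any test field $u$,
\[
\E\big[(X+\Gamma\nabla\log p(X))\cdot u(X)\mid S_n\big]=\E\big[\langle A^0,\nabla u(X)\rangle\mid S_n\big]=\sigma^{-1}\E\big[A^0G\cdot u(X)\mid S_n\big].
\]
So the Fisher information of $p$ relative to $N(0,\Gamma)$ is at most $C\,\E[\|A^0\|^2\mid S_n]$. Fact B, after whitening, gives $\E D(p\,\|\,N(0,\Gamma))\le C(s_ns_n^0)^{1/2}$.

On the other hand, given $(S_n,X^0)$ the vector $X_{n+1}$ is centered with covariance $\Gamma+A^0$. Its relative entropy with respect to $N(0,\Gamma)$ is at least that of $N(0,\Gamma+A^0)$, which is at least $\|A^0\|^2/C$. Averaging,
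\[
s_n^0/C\le k_n+\E D(p\,\|\,N(0,\Gamma))\le k_n+C(s_ns_n^0)^{1/2}.
\]
Thus $s_n^0\le C(k_n+s_n)$, which proves \eqref{s0}.

By Fact B, the law of $X^0$ given $S_n$ is within Wasserstein distance $C\,\E[\|A^0\|^2\mid S_n]^{1/2}$ of a Gaussian law with covariance at most $\kappa I_d$. In view of \eqref{s0} and Markov's inequality, it remains to prove the following, uniformly in $d$: if $X^0$ is within a fixed distance $R$ of such a law, $0\le g\le1$, and $\E\|\nabla g(X^0+\sigma G)\|\to0$, then $\Var\,g(X^0+\sigma G)\to0$.

Let $\bar g(x)=\E g(x+\sigma G)$ and $e(x)=\E|g(x+\sigma G)-\bar g(x)|$. The Gaussian $L^1$ Poincar\'e inequality gives $\E e(X^0)\to0$. Suppose that the variance stays bounded away from zero. Then there are $\tau>0$ and sets $B_0,B_1$, each containing $X^0$ with probability at least $\tau$, such that $\inf_{B_1}\bar g-\sup_{B_0}\bar g\ge\tau$ and $\sup_{B_0\cup B_1}e\to0$. For any two points,
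\[
\big(1-\TV(N(x,\sigma^2I_d),N(x',\sigma^2I_d))\big)\,|\bar g(x)-\bar g(x')|\le e(x)+e(x').
\]
Hence the distance between $B_0$ and $B_1$ tends to infinity. But $x\mapsto\mathrm{dist}(x,B_0)$ is $1$-Lipschitz, so its values at two independent copies of $X^0$ differ by at most $2R+\sqrt{2\kappa}$ on average. This is a contradiction. $\Box$

\subsection{Proof of Theorem 1}

Write $Z=(X,Y)$ and $Z'=(X',Y')$ for $Z_{n+1}$ and $Z_{n+2}$. Then $\Var(\nu^U(h)\mid S_n)=\Cov(h(Z),h(Z')\mid S_n)$. By exchangeability,
\[
\iota_n:=I(Y;Z'\mid X,S_n)=H(Y_{n+1}\mid X_{n+1},S_n)-H(Y_{n+2}\mid X_{n+2},S_{n+1}),
\]
so $\sum_n\iota_n\le\log c$. Let $\eta^*(x)$ be the law of $Y$ given $S_n$ and $X=x$. The law of $(Y,Y')$ given $(S_n,X,X')$ has expected relative entropy at most $2\iota_n$ with respect to $\eta^*(X)\otimes\eta^*(X')$. By Pinsker's inequality, replacing $h(x,y)$ by $\sum_y\eta^*_y(x)h(x,y)$ changes the expected covariance by at most $\sqrt{\iota_n}$. We may thus assume that $h$ does not depend on $y$.

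Let $g(x)=\E[\nu^U(h)\mid S_n,X=x]$. Then
\[
\Var(\nu^U(h)\mid S_n)=\Cov(h(X),g(X)\mid S_n)\le\Var(g(X)\mid S_n)^{1/2}.
\]
Conditioning on $X=x$ multiplies the posterior density by a factor proportional to $\exp(-x^TPx/2)$. Therefore $-\nabla g(X)=\Cov(\nu^U(h),PX\mid S_n,X)$. Conditioning further on $Y$ splits this into
\[
\E\Big[\E[h(X')\Delta_{n+1}X\mid S_{n+1}]\ \Big|\ S_n,X\Big]+\Cov\Big(\E[h(X')\mid S_{n+1}],\,M_{n+1}X\ \Big|\ S_n,X\Big).
\]
The expected norm of the first term is negligible by Lemma 3, with $u_{n+1}$ the direction of the inner expectation.

By the Pinsker and Cauchy--Schwarz inequalities, the expected norm of the second term is at most $(\iota_nb_n)^{1/2}$, where
\[
b_n=\E\big\|M_{n+1}X-\E[M_{n+1}X\mid S_n,X]\big\|^2\le\kappa^3d .
\]
If $n/d\to t\notin\{0,1\}$, exchangeability and Lemma 1 give
\[
b_n\le\E\|(M_{n+1}-\varphi(W_{n+1}))X\|^2=\frac d{n+1}\E\|(M_{n+1}-\varphi(W_{n+1}))W_{n+1}^{1/2}\|^2=o(d).
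\]
By dominated convergence $\sum_{n\le\alpha d}b_n=o(d^2)$, and so $\sum_{n\le\alpha d}(\iota_nb_n)^{1/2}=o(d)$.

Hence $\E\|\nabla g(X)\|$ is negligible, and Lemma 4 applies. The function $h$ was arbitrary for each $(d,n)$, so $v_n$ is negligible. $\Box$

\section{A Universal Generalized Resubstitution Estimator}

By Theorem 1, it remains to approximate $\nu_n^*$ without knowing $\nu$. We use a Bayesian empirical measure, in the sense of \cite{DD,GB}, whose prior is carried by rotations of a short list of simple distributions. The true labeling may be far from all of them.

\subsection{The Empirical Measure}

For an integer $q\ge c$, let $\cF_{d,q}$ be the set of problems $(\Sigma,f)$ with $q^{-1}I_d\preceq\Sigma\preceq qI_d$ and
\begin{equation}
f(x)=F\big(b_1^Tx,\dots,b_k^Tx,\ \|\Pi_1x\|,\dots,\|\Pi_Jx\|\big),\qquad k,J\le q .
\label{simple}
\end{equation}
Here $\R^d$ is an orthogonal sum of $\Sigma$-invariant subspaces $E_0,\dots,E_J$. The vectors $b_i$ are orthonormal, and each lies in one of these subspaces. The matrix $\Pi_j$ now denotes the projection onto $E_j\cap\{b_1,\dots,b_k\}^\perp$. The function $F$ is $q$-Lipschitz, and its values are probability vectors with entries at least $1/q$.

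\stmt{Lemma 5}{For fixed $q$ there is a finite set $\cT_{d,q}\subset\cF_{d,q}$, with $\log|\cT_{d,q}|=O(d^{2/3}\log d)$, that has the following property. For each $(\Sigma,f)\in\cF_{d,q}$, some orthogonal image $(\Sigma',f')$ of a member of $\cT_{d,q}$ satisfies $\|\Sigma-\Sigma'\|+\E\|f(X)-f'(X)\|=o(1)$ uniformly, where $X\sim N(0,\Sigma)$.}

\pf Round the eigenvalues of $\Sigma$ down to the grid $q^{-1}+d^{-2/3}\mathbb Z$. The resulting matrix $\Sigma'$ has $\|\Sigma-\Sigma'\|\le d^{-1/6}$. Its eigenspaces cut the $E_j$ into $O(d^{2/3})$ cells, whose dimensions determine $(\Sigma',E_0,\dots,E_J)$ up to rotation.

After rotating within cells, all $b_i$ lie in the span of at most $k$ initial coordinates of each cell. Such frames can be covered to accuracy $1/d$ by $\exp(O(d^{2/3}\log d))$ of them. This changes the arguments of $F$ by $O(\|X\|/d)$.

The arguments of $F$ are $1$-Lipschitz in $X$. With probability tending to one they therefore lie in a box of side $\log d$, centered at one of polynomially many integer points. On that box, the functions $F$ have a uniform $(1/\log d)$-net whose cardinality has logarithm $(\log d)^{O(1)}$. $\Box$

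\medskip
Define a prior $\pi$ by choosing $q\ge c$ with probability $2^{c-1-q}$, choosing a member of $\cT_{d,q}$ uniformly, and applying a Haar rotation. Writing $p_{\nu'}$ for the density of $\nu'$, put
\begin{equation}
\hnu_n(A)=\frac{\int\nu'(A)\prod_{i\le n}p_{\nu'}(Z_i)\,\pi(d\nu')}{\int\prod_{i\le n}p_{\nu'}(Z_i)\,\pi(d\nu')} .
\label{est}
\end{equation}
This measure is equivariant and depends only on $d$, $c$, and the sample. The estimate $\heps_n$ is the error rate of the trained classifier on synthetic points drawn from $\hnu_n$.

\subsection{Consistency}

We use one condition on the labels, together with either of two others.

\begin{itemize}
\item[(L)] {\em Noise-stable labels.} For every $\tau>0$ there is $L$ such that, for every $d$, some $L$-Lipschitz probability-vector function $f$ satisfies $\E\|\eta(X)-f(X)\|_1\le\tau$.
\item[(S)] {\em Thick spectrum.} For every $\theta>0$ there is $q_0$ such that, for large $d$, the space $\R^d$ is an orthogonal sum of $\Sigma$-invariant subspaces $E_0,\dots,E_J$ as follows. We have $\dim E_0\le q_0$. For $j\ge1$ we have $d_j=\dim E_j\ge d/q_0$, and the eigenvalues of $\Sigma$ on $E_j$ lie in an interval of length $\delta_j\le(\theta d_j/d)^{1/2}$.
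\item[(M)] {\em Multi-index labels.} The function $f$ in (L) can be chosen to depend on at most $L$ linear forms.
\end{itemize}

Condition (L) holds for a {\em completely arbitrary} labeling of a latent Gaussian vector, when the features are that vector plus independent Gaussian noise of any fixed positive variance per coordinate. Indeed, Pinsker's inequality then shows that $\eta$ is Lipschitz. It also holds for polynomial threshold functions of bounded degree, by Fact C and Gaussian smoothing.

Condition (S) holds if the spectral distribution of $\Sigma$ has a limit that gives mass at least $c_1\delta^\beta$, with $\beta<2$, to each small $\delta$-neighborhood of a point of its support, and all but boundedly many eigenvalues approach that support. To see this, group the eigenvalues by the nearest point of a maximal $\delta$-separated subset of the support. This covers finitely many atoms, densities bounded below on finitely many intervals, square-root edges, and any fixed number of spikes.

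\stmt{Theorem 2}{Suppose that the problems \eqref{model} satisfy (L), and also (S) or (M). Then the generalized resubstitution estimator based on \eqref{est} satisfies \eqref{main} for every $\alpha>0$. In particular, outside a set of $o(d)$ sample sizes $n\le\alpha d$, its bias and RMS error tend to zero uniformly over all equivariant classification rules.}

\pf Let $N=\lfloor\alpha d\rfloor+1$. For a problem $\nu'$, let $Q_{\nu'}$ be the law of $N$ observations from a Haar rotation of $\nu'$, and put $Q=\int Q_{\nu'}\,\pi(d\nu')$. By the chain rule, as in \cite{YB},
\[
\sum_{n<N}\E D(\nu_n^*\,\|\,\hnu_n)=D(Q_\nu\|Q).
\]
By Theorem 1 and Pinsker's inequality, it suffices to show that $D(Q_\nu\|Q)=o(N)$.

Fix a small $\tau>0$. We write $\varpi(\tau)$ for quantities that depend only on $\tau$ and $c$ and vanish as $\tau\to0$. After mollifying the function in (L) and mixing it with uniform labels, we have a smooth $L$-Lipschitz $f$ with $f_y\ge\tau/c$ and $\E\|\eta-f\|_1\le4\tau$. We shall construct a problem $\bar\nu=(\Sigma,\bar f)$ with two properties:
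\begin{itemize}
\item[(i)] $D(Q_\nu\|Q_{\bar\nu})\le(\varpi(\tau)+o(1))N$.
\item[(ii)] For some $q$ independent of $d$, changing $\bar f$ on a set of probability $o(1)$ puts $\bar\nu$ in $\cF_{d,q}$.
\end{itemize}
Under (M), take $\bar f=f$. Property (i) then follows from $f_y\ge\tau/c$ and uniform continuity of entropy on the simplex. Steps 1--3 treat case (S). In these steps $X\sim N(0,\Sigma)$, and $C$ depends only on $\kappa$ and $c$.

\medskip\noindent{\em Step 1: averaging the labels.} Apply (S) with a small $\theta$, to be chosen in terms of $\alpha,\kappa,c,\tau$. The label score $u=\nabla_x\log f_Y(X)$ of the problem $(\Sigma,f)$ has norm at most $L'=Lc/\tau$. For $\lambda>0$, let $V_j\subset E_j$ be spanned by the eigenvectors, with eigenvalue above $\lambda$, of the compression of $\E[uu^T]$ to $E_j$. Put
\[
V=E_0\oplus V_1\oplus\dots\oplus V_J,\qquad F_j=E_j\cap V^\perp,\qquad \cG=O(F_1)\times\dots\times O(F_J).
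\]
Then $\dim V\le q_0+L'^2/\lambda$. Write $x=a+\sum_jw_j$ with $a\in V$ and $w_j\in F_j$, and let $r_j=\|w_j\|$. The $\cG$-orbit of $x$ is the product of spheres determined by $R(x)=(a,r_1,\dots,r_J)$. Define
\[
\bar f(x)=\E[f(X)\mid R(X)=R(x)].
\]

Call an orbit {\em typical} if $\|a\|\le\log d$ and $d_j/(2\kappa)\le r_j^2\le2\kappa d_j$ for all $j$. The orbit of $X$ is typical with probability $1-o(1)$. Let $\Lambda$ vanish on $E_0$, and on $E_j$ let it equal $\Sigma^{-1}$ minus one of its eigenvalues there. Its operator norm on $E_j$ is at most $\kappa^2\delta_j$.

On each orbit, $X$ has conditional density proportional to $\exp(-x^T\Lambda x/2)$. On a typical orbit, the Ricci curvature is at least $(1-o(1))/(2\kappa)$, and the Hessian of $x^T\Lambda x/2$ is at least $-3\kappa^2\sqrt\theta$. For small $\theta$, the Bakry--\'Emery criterion gives a Poincar\'e inequality with constant $4\kappa$ on every typical orbit.

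We now check (ii). Move $(a,r_1,\dots,r_J)$ at unit speed, keeping the directions $w_j/r_j$ fixed. Then $x$ moves with a velocity $\dot x$ of unit norm, and the derivative of $\bar f_y$ is
\[
\E[\nabla f_y\cdot\dot x\mid R]-\Cov(f_y,\ \dot x^T\Lambda x\mid R).
\]
On a typical orbit, the tangential gradient of $\dot x^T\Lambda x$ has norm at most $3\|\Lambda\|_\op$. The Poincar\'e inequality thus bounds the derivative by $L+C$. The typical values of $R$ form a convex set, so $\bar f$ is a Lipschitz function of $R$ there. Composing it with the projection onto that set gives a function of the form \eqref{simple}. This proves (ii).

\medskip\noindent{\em Step 2: the data say little about position within an orbit.} Let $S$ consist of fewer than $N$ observations from $(\Sigma,f)$, independent of $X$. Let $|h(x,S)|\le1$, with $h(Ox,OS)=h(x,S)$ for all $O\in\cG$. We claim that, for suitable $\theta$ and $\lambda$, uniformly in $h$,
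\begin{equation}
\big|\E\,h(X,S)\,(f_y(X)-\bar f_y(X))\big|\le\tau+o(1).
\label{claim}
\end{equation}

Put $\bar h(x)=\E h(x,S)$. Let $x$ lie on a typical orbit, and let $v=\sum_jv_j$ be a unit tangent vector, with $v_j\in F_j$ and $v_j\perp w_j$. The skew-symmetric matrix
\[
\Omega=\sum_j r_j^{-2}(v_jw_j^T-w_jv_j^T)
\]
satisfies $\Omega x=v$, and $e^{t\Omega}\in\cG$. By invariance, $\bar h(e^{t\Omega}x)=\E h(x,e^{-t\Omega}S)$. The derivative of $\bar h$ in direction $v$ is therefore at most $\sqrt{N\mathcal I}$ in absolute value. Here $\mathcal I$ is the Fisher information of one observation $(X',Y')$ about $t$ at $t=0$, that is, the second moment of
\[
-X'^T\Sigma^{-1}\Omega X'+u'^T\Omega X',\qquad u'=\nabla_x\log f_{Y'}(X').
\]

The first term equals $-X'^T\Lambda\Omega X'$ and has mean zero. Its second moment is at most
\[
2\kappa^2\|\Lambda\Omega\|^2\le C\sum_j\frac{\delta_j^2\|v_j\|^2}{d_j}\le\frac{C\theta}d .
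\]
This is where the thickness condition enters. The second term is a sum of $2J$ expressions $\pm\|v_j\|r_j^{-1}(u'\cdot e)(X'\cdot e')$, with unit vectors $e,e'\in F_j$. Since $\E(u'\cdot e)^4\le L'^2\lambda$, its second moment is at most $Cq_0^3L'\sqrt\lambda/d$. Choose $\lambda$ so that this is at most $\theta/d$.

The tangential gradient of $\bar h$ is then at most $C\sqrt{\alpha\theta}$ on typical orbits. The left side of \eqref{claim} equals $|\E\,\Cov(\bar h(X),f_y(X)\mid R(X))|$. By the Poincar\'e inequality it is at most $C\sqrt{\alpha\theta}+o(1)$, which proves the claim for small $\theta$.

\medskip\noindent{\em Step 3: proof of (i).} Draw $X_1,\dots,X_N$ from $N(0,\Sigma)$. Give $X_i$ a label $Y_i$ drawn from $\eta(X_i)$ and a label $Y_i^f$ drawn from $f(X_i)$, coupled so that $\Pr(Y_i\ne Y_i^f)\le2\tau$. Let $\widetilde X$ be the list of features after one common Haar rotation in $\cG$.

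The function $\tilde f_y=\Pr(Y_1^f=y\mid\widetilde X,Y_2^f,\dots,Y_N^f)$ has a $\cG$-invariant version. Applying \eqref{claim} to $h=\mathrm{sign}(\tilde f_y-\bar f_y(X_1))$ gives $\E|\tilde f_y-\bar f_y(X_1)|\le\tau+o(1)$. Use Fano's inequality, then the fact that conditioning reduces entropy, then uniform continuity of entropy. We find
\begin{align*}
H(Y_1,\dots,Y_N\mid\widetilde X)&\ge H(Y_1^f,\dots,Y_N^f\mid\widetilde X)-N\varpi(\tau)\\
&\ge N\,\E H(\tilde f)-N\varpi(\tau)\ \ge\ N\big(\E H(\bar f(X))-\varpi(\tau)-o(1)\big).
\end{align*}
On the other hand, $\bar f$ is a conditional expectation of $f$, so
\[
-\E\log\bar f_{Y_1}(X_1)\le\E H(\bar f(X))+4\tau\log(c/\tau).
\]
Since $\bar f$ is $\cG$-invariant, the relative entropy between the $\cG$-rotated samples from $\nu$ and from $\bar\nu$ is exactly
\[
-N\,\E\log\bar f_{Y_1}(X_1)-H(Y_1,\dots,Y_N\mid\widetilde X)\le(\varpi(\tau)+o(1))N .
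\]
A further Haar rotation in $O(d)$ cannot increase it. This proves (i).

\medskip\noindent{\em Step 4: conclusion.} By (ii) and Lemma 5, there is an orthogonal image $\nu'=(\Sigma',f')$ of a member of $\cT_{d,q}$ with $\|\Sigma-\Sigma'\|\to0$ and $\E\|\bar f-f'\|\to0$. As $f'_y\ge1/q$, it follows that $\int(d\bar\nu/d\nu')\,d\bar\nu\to1$. The Donsker--Varadhan inequality, followed by data processing for the $\chi^2$-divergence, gives
\[
D(Q_\nu\|Q_{\nu'})\le2D(Q_\nu\|Q_{\bar\nu})+\log\int\frac{dQ_{\bar\nu}}{dQ_{\nu'}}\,dQ_{\bar\nu}\le(\varpi(\tau)+o(1))N .
\]
Finally, $Q\ge2^{-q}|\cT_{d,q}|^{-1}Q_{\nu'}$ and $\log|\cT_{d,q}|=o(N)$. Hence $\limsup D(Q_\nu\|Q)/N\le\varpi(\tau)$, and $\tau$ is arbitrary. $\Box$

\section{Extensions}

\subsection{Model Selection and Classifier Design}

A test set loses its validity when it is used repeatedly for tuning. Under the hypotheses of Theorem 2, the measure \eqref{est} does not. Train any number of equivariant rules, choosing each in light of the earlier error estimates, and keep the classifier with the smallest estimate. The whole procedure is itself an equivariant rule. So \eqref{main} applies to the estimate reported for the selected classifier.

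One can even minimize $\heps_n$ over all classifiers. Let $\hat\psi_n$ be the Bayes classifier of $\hnu_n$, with ties resolved toward the smallest label, and let $\hat A_n$ be its misclassification event. For every equivariant rule,
\[
\E\,\nu^*_n(\hat A_n)\le\E\,\nu_n^*(A_n)+2\,\E\,\TV(\hnu_n,\nu_n^*).
\]
The first two terms are the expected true errors, and the last is negligible. Thus $\hat\psi_n$ matches, at most sample sizes, the best equivariant rule designed for the particular distribution.

\subsection{Necessity of the Assumptions}

The next result applies to every estimator that sees only the sample and the trained classifier. Its proof compares two indistinguishable scenarios, as in \cite{G1,G2}. Part (a) is specific to correlated features: a vanishing fraction of bounded outlying eigenvalues already makes the task impossible.

\stmt{Theorem 3}{Let $c=2$, and let $\heps_n$ be any function of $(S_n,\psi_n)$. In each of the following settings, for all large $d$, some problem satisfies $d^{-1}\sum_{d<n\le2d}\sup_\Psi\E|\heps_n-\eps_n|\ge1/6$.
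\begin{itemize}
\item[(a)] The rules are equivariant. The matrix $\Sigma$ has $\lfloor d^\beta\rfloor$ eigenvalues equal to $\kappa$ and the rest equal to $1$. The labels are fair coins or are given by a polynomial threshold function of degree $k$. Here $\beta\in(0,1/2)$ is arbitrary, and $k$ and $\kappa$ depend only on $\beta$.
\item[(b)] The rules are equivariant, $\Sigma=I_d$, and the labels are arbitrary.
\item[(c)] The rules are arbitrary, $\Sigma=I_d$, and the labels are fair coins or are given by a cubic threshold function.
\end{itemize}}

\pf We construct a random problem, not depending on $n$, and an accompanying rule, with three properties for $d<n\le2d$. First, $\E\eps_n\le1/10$. Second, the law of $(S_n,\psi_n)$ is invariant under $O(d)$. Third, replacing the labels by fair coins changes the law of $S_n$ by $o(1)$ in total variation.

This suffices. Consider a second rule, which draws $\psi_n$ from its conditional law given $S_n$ in the construction. Any rule becomes equivariant if one trains it on $OS_n$ and evaluates it at $Ox$, with $O$ Haar. By the second property, this symmetrization preserves the joint law. On fair-coin labels the second rule has error exactly $1/2$, yet the law of $(S_n,\psi_n)$ differs from the first scenario by $o(1)$. We may assume $\heps_n\in[0,1]$. The two expected absolute deviations then sum to at least $2/5-o(1)$. Averaging over $n$ and fixing a realization of the problem gives the theorem.

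For (b), divide $\R^d$ into $d^3$ equiprobable spherical shells and label the shells by independent coins. Let the rule output this labeling. It is equivariant and has zero error. With probability $1-o(1)$, no two sample points share a shell.

For the other parts, let $p(z)=\langle T,z^{\otimes k}\rangle$ on $\R^m$, where the tensor $T$ has i.i.d.\ standard Gaussian entries. The correlation of $p(z)$ and $p(z')$ is $\cos^k\angle(z,z')$. For $n$ independent isotropic Gaussian points, the resulting correlation matrix has expected squared Frobenius distance $O(n^2m^{-k})$ from the identity. If this tends to zero, the signs of $p$ at these points are within $o(1)$ of fair coins independent of the points. For (c), take $m=d$ and $k=3$, label $x$ by the sign of $p(x)$, and let the rule output this labeling.

For (a), take $m=\lfloor d^\beta\rfloor$ and $k>2/\beta$. Let $B$ be a uniformly random $m\times d$ matrix with orthonormal rows. Put $\Sigma=I_d+(\kappa-1)B^TB$, and label $x$ by the sign of $p(Bx)$. The rule knows $p$ but not $B$.

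From the first half of the sample, the rule computes the sample covariance matrix $\hat\Sigma$. It lets the rows of $\hat B$ be the top $m$ eigenvectors. Standard Gaussian norm bounds, applied blockwise, give $\|\hat\Sigma/\kappa-B^TB\|_\op\le C\kappa^{-1/2}$ with probability $1-o(1)$, where $C$ is absolute. Fix a $\kappa^{-1/2}$-net of $O(m)$ in operator norm, of cardinality $\exp(O(m^2))$. By the Davis--Kahan theorem, some $O$ in the net has $\|O\hat B-B\|_\op\le C'\kappa^{-1/2}$. This $O$ can be chosen independently of $p$.

For a fresh $X$, the angle $\vartheta$ between $O\hat BX$ and $BX$ is $O(\kappa^{-1/2})$ in probability. Averaged over $p$, the two signs disagree with probability $\arccos(\cos^k\vartheta)/\pi$. For large $\kappa$, the classifier given by the sign of $p(O\hat Bx)$ therefore has expected error at most $1/20$. The rule selects the member of the net with the fewest errors on the second half of the sample. Since $m^2=o(d)$, Hoeffding's inequality gives $\E\eps_n\le1/20+o(1)$. Symmetrizing this rule leaves that expectation unchanged, because $B$ is uniform. All three properties hold. $\Box$

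\section{Conclusions}

A generalized empirical measure need not resemble the standard one in order to estimate errors. For equivariant rules it is enough to approximate the predictive measure of the randomly rotated problem. We proved that this measure is accurate for every such rule, under any well-conditioned covariance matrix and any labeling. We also proved that it can be learned over a nonparametric class in which the problem itself cannot be. The result is one estimator, with no retraining, for rules as different as nearest neighbors and interpolating networks.

The results have limits. They concern centered Gaussian features, and do not cover rules that favor particular coordinates, such as trees and convolutional networks. They give no rate of convergence, and we do not know whether the exceptional sample sizes can be removed. Finally, \eqref{est} is built once for all rules, but we do not claim that it can be sampled in polynomial time, and we report no experiments.

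\section*{Appendix: Background Results}

The bias of an error estimator is $\E(\heps_n-\eps_n)$, and its RMS error is $(\E(\heps_n-\eps_n)^2)^{1/2}$. We use standard concentration and matrix bounds from \cite{Ver}, and the Gaussian Poincar\'e inequalities and Bakry--\'Emery criterion from \cite{BGL}. Three further results are quoted.

\stmt{Fact A}{(\cite{Sil,SC} and \cite[Theorem 5]{LP}, after rescaling by $n/d$.) Let $X_1,\dots,X_n$ be i.i.d.\ $N(0,\Sigma)$, with $\Sigma$ as in \eqref{model}. Suppose that the spectral distribution of $\Sigma$ converges and that $n/d\to t\in(0,\infty)\setminus\{1\}$. There is a probability measure $\rho$, made of an atom of mass $(1-t)_+$ at $0$ and a bounded density with compact support in $(0,\infty)$, and a continuous function $\varphi$ on the support of $\rho$, such that
\[
d^{-1}\tr\,\chi(W_n)\to\int\chi\,d\rho,\qquad d^{-1}\tr\big(\Sigma^{-1}\chi(W_n)\big)\to\int\chi\varphi\,d\rho
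\]
in probability, for every bounded continuous $\chi$.}

In \cite{LP}, the function $\varphi$ is expressed through the boundary values of the Stieltjes transform of $\rho$. These are continuous away from $0$ by \cite{SC}.

A {\em Stein kernel} of a centered random vector $X$ is a matrix-valued function $\tau$ such that $\E[X\cdot u(X)]=\E\langle\tau(X),\nabla u(X)\rangle$ for all test fields $u$.

\stmt{Fact B}{(\cite{LNP}.) Let $X$ be centered, with a smooth positive density and a Stein kernel $\tau$. Put $S^2=\E\|\tau(X)-I_d\|^2$. Let $D$, $\mathcal I$, and $W_2$ be its relative entropy, relative Fisher information, and quadratic Wasserstein distance with respect to $N(0,I_d)$. Then
\[
W_2\le S,\qquad D\le\tfrac12S^2\log(1+\mathcal I/S^2)\le\tfrac12S\sqrt{\mathcal I}.
\]}

\stmt{Fact C}{(\cite{Kane}.) Let $G,G'$ be independent standard Gaussian vectors, in any dimension. A polynomial of degree $k$ has different signs at $G$ and at $G\cos\vartheta+G'\sin\vartheta$ with probability at most $k\vartheta/\pi$, for $0\le\vartheta\le\pi/2$.}

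\end{document}
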